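# Federated Unlearning of Quantum Data Reduces to Classical Shadows in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federation that trains on quantum states consumes them, so a later deletion must be served from a classical record. A recent proposal builds this record from classical shadows, which each node takes without regard to the others. A general protocol could instead adapt every measurement to the whole network and undo this dependence later. We determine the network size at which that freedom stops helping. Suppose that the data of a node have dimension $d$ and that a request may leave any $r$ of the $K$ nodes. We introduce Shadows by Impersonation (SHIM), which converts any protocol over classical links into one where all nodes apply the same data-independent measurement. It uses no additional copies and adds an error of at most $8r\sqrt{d\ln(2d)/K}$ on every dataset, whatever the model and the number of training rounds. Conversely, we construct an exact unlearning protocol on $\Omega(r^2d/\ln r)$ nodes that no shadow protocol approximates. The threshold is therefore $r^2d$, up to logarithmic factors.

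**Index Terms**—Quantum federated learning, machine unlearning, classical shadows, de Finetti theorems, extendible measurements.

## I. Introduction

Unlearning asks for the model that training would have produced without the deleted data [3]. For classical data, retraining always provides it. For quantum data, the measurements made in training cannot be taken back. Ding, Huang, and Xing [1] address this with SHADE, which sets copies aside for classical shadows [2] and corrects the model from them. Their record is easy to clean, because no node's measurement depends on another node's data. Is such a record merely convenient, or is it forced? A protocol might choose the measurements at one node from the outcomes at the others, with enough redundancy to survive their withdrawal.

Earlier results do not decide this. Lower bounds for classical unlearning concern the size of the stored information [4], [5]. De Finetti theorems show that a measurement or learner which can be extended on one side is close to a protocol with one-way communication [6], [7]. Such a protocol still lets one node instruct another, and the rate in [7] grows with the number of outcomes. Singh, Nuradha, and Wilde [7] suggest extending both sides in order to approximate local measurements, and leave this open. Multipartite theorems for channels [8], [9] and states [10] treat outputs that belong to individual parties. An unlearned model belongs to a set of parties, and these sets overlap.

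Our starting point is that an unlearning protocol can be run on mock data. Its record then contains a model for every small set of mock nodes. If the network is large, a real node can measure its data to choose a mock node whose place it could have taken. This idea is adapted from port-based teleportation [11] and its use for nonlocal measurements [12], where it requires shared entanglement. We need only shared randomness. To decorrelate the choices we use the conditioning method of [13], [14], applied to whole datasets drawn from a least favorable distribution.

The resulting construction, SHIM, yields a shadow in the broad sense of a node-local measurement fixed before any data are seen. The paper makes three contributions:

- We prove that $K\gg r^2d\ln d$ nodes force every protocol over classical links to be equivalent to a shadow protocol on requests that leave at most $r$ nodes. This covers approximate unlearning and the error constraint of [1].
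- We extend the result to quantum links at an additional error of $3d\sqrt{r/K}$. In particular, measurements extendible on both sides converge to local measurements with shared randomness and joint post-processing.
- We prove that the threshold for classical links is optimal up to a factor $O(\ln d\,\ln r)$, even for exact unlearning. Below it, single-copy shadows can need exponentially more copies than an interactive protocol.

## II. System Model and Problem Formulation

### A. System Model

The entire data of a node, including labels and all copies, form a state on $\mathbb C^d$ with $d\ge2$. It lies in a set of *admissible* states whose convex hull contains $I/d$. For example, one labeled pure $n$-qubit state with $C$ copies has
$$d=2\binom{C+2^n-1}{C},\tag{1}$$
since the copies lie in the symmetric subspace. Here a Haar-random state with a fair label averages to $I/d$. The $K$ nodes hold an arbitrary product of admissible states.

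A *protocol* consists of a POVM $\{G_z\}$ on $(\mathbb C^d)^{\otimes K}$ and a randomized decoder. The outcome $z$ is everything that training leaves in classical memory. A request is a list $J$ of distinct retained nodes, chosen independently of $z$. The decoder maps $(z,J)$ to a model $y$. All alphabets are finite but may be arbitrarily large.

Over *quantum links*, the POVM is arbitrary. Over *classical links*, as in [1], each $G_z$ is a sum of tensor products of positive operators. We split it into these terms and let the decoder ignore the extra label, so each $G_z$ may be taken to be a product.

In a *shadow protocol*, a seed $\lambda$ is drawn independently of the data, and node $k$ applies a POVM determined by $(\lambda,k)$. The decoder sees only $\lambda$, $J$, and the outcomes of the nodes in $J$. Erasing a node's outcome thus removes all dependence on its data. The protocol is *uniform* if neither the POVM nor the decoder uses node identities. A uniform protocol runs on any number of nodes.

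### B. Problem Formulation

Fix $r\le K$. A *requirement* $q=(\rho_1,\dots,\rho_l;u,v)$ consists of $l\le r$ admissible states, a score $u(y)\in[0,1]$, and a target $v$. A protocol meets it with *slack* $\delta$ if
$$\mathbb E\,u(y)\ge v-\delta\tag{2}$$
whenever the retained nodes hold $\rho_1,\dots,\rho_l$, for every $J$ and all admissible states of the deleted nodes. A *task* is any set of requirements.

Two tasks matter most. To match a learner $\mathcal A$ on the retained data within total variation (TV) distance $\delta$, take all scores $u$, with $v$ the mean score of $\mathcal A$. The case $\delta=0$ is exact unlearning. For the error constraint of [1], take $v=1$ and let $u$ indicate that the model is within $\varepsilon^{\rm u}$ of the retrained parameters.

We seek the optimal value $K^\star(r,d,\eta)$ of
$$(\mathrm P):\quad\min K_0\quad\text{s.t. }(\mathrm C)\text{ holds for all }K\ge K_0.$$
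Condition (C) states that, for every admissible set, each task met with slack $\delta$ by a $K$-node protocol over classical links is met with slack $\delta+\eta$ by a $K$-node shadow protocol on the same systems.

## III. SHIM: Shadows by Impersonation

SHIM takes a protocol and a finitely supported distribution $\pi$ on requirements. The dependence on $\pi$ is removed in Theorem 1. We pad each list of states to length $r$ with copies of $I/d$, which the decoder ignores. Put $t=\lfloor K/2r\rfloor$ and $N=K-tr\ge K/2$.

### A. Mock Training

Draw $t$ independent requirements from $\pi$ and place their states in uniformly random distinct slots among $K$ slots. The *row* $W_k$ consists of the $k$-th requirement and its list of slots. The other $N$ slots are *free* and hold $I/d$.

Sample the record $Z$ of the protocol on this input, and draw $s$ uniformly from $\{0,\dots,t-1\}$. The seed is
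$$\lambda=(s,Z,W_1,\dots,W_s).$$
This is a classical computation that involves no real data.

### B. Slot Selection

Let $W=(W_1,\dots,W_t)$ and let $\rho_W$ be the state of the occupied slots. Define a state on the free slots by
$$\omega=\frac{\operatorname{Tr}_{\rm occupied}[G_Z(\rho_W\otimes I)]}{d^N\Pr[Z\mid W]}.\tag{3}$$
Since $\sum_zG_z=I$, it satisfies $\mathbb E[\omega\mid W]=I/d^N$.

Let $\omega_j$ be its marginal on slot $j$. Let $F^*=\bigoplus_{j=1}^KF^*_j$ be the state with blocks $F_j^*=\omega_j/N$ on free slots and $0$ elsewhere. Set
$$F=\mathbb E[F^*\mid\lambda],\qquad V_j=\sqrt{dF_j},\qquad\Sigma=d\sum_jF_j.\tag{4}$$
Stack the $V_j$ into a $Kd\times d$ matrix $V$. As $V^\dagger V=\Sigma$, we have $V=U\sqrt\Sigma$ for an isometry $U$ with blocks $U_j$.

Every real node applies the POVM $\{U_j^\dagger U_j\}_{j=1}^K$, which is a pretty good measurement [15]. It stores the resulting slot number in $\lceil\log_2K\rceil$ bits.

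### C. Decoding and Erasure

Deleted nodes erase their slot numbers. The server runs the original decoder on the mock record $Z$, using the slot numbers of the retained nodes as the request. If two of these coincide, it outputs a fixed model.

## IV. Theoretical Analysis

We compare the real nodes with the first unrevealed row, $W_{s+1}=(q,J)$, whose states are $\rho_1,\dots,\rho_r$. Let $p$ be the law of $(\lambda,q,J)$ in mock training. Put $F'=\mathbb E[F^*\mid\lambda,q,J]$. Define $V',\Sigma'$ from $F'$, and $\Sigma^*$ from $F^*$, as in Eq. (4). We write $\|\cdot\|_2$ for the Frobenius norm and set
$$\beta^2=\frac{d\ln(2d)}t,\qquad\alpha^2=\begin{cases}d/N&\text{for classical links,}\\ d^2/N&\text{for quantum links.}\end{cases}$$

**Proposition 1:** *Both $\mathbb E\|V-V'\|_2^2$ and $\mathbb E\|\sqrt\Sigma-\sqrt{\Sigma'}\|_2^2$ are at most $\beta^2$. For every $i$,*
$$\mathbb E\|(\sqrt{\Sigma'}-I)\sqrt{\rho_i}\|_2^2\le\alpha^2.$$

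**Proof:** Let $H$ be the von Neumann entropy and $D$ the relative entropy, in nats. Since $\mathbb E[F'\mid\lambda]=F$, we have $\mathbb E D(F'\|F)=\mathbb EH(F)-\mathbb EH(F')$. These differences telescope over $s$. Every state here has entropy at most $\ln(Kd)$. The last one, $F^*$, has $N$ blocks of trace $1/N$ and so has entropy at least $\ln N$. Hence
$$\mathbb ED(F'\|F)\le\ln(2d)/t.$$
Any two states satisfy $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le D(\sigma'\|\sigma)$ [16]. Apply this to $F,F'$, and to their marginals $\Sigma/d,\Sigma'/d$ using data processing. This gives the first two bounds.

For the third, we show that
$$\mathbb E[(\Sigma^*-I)^2\mid W]\preceq\alpha^2I.\tag{5}$$
Write $\Sigma^*-I=N^{-1}\sum_jY_j$ with $Y_j=d\omega_j-I$, summed over the free slots.

Over classical links, $\omega$ is a product state with mean $I/d^N$. Thus $\mathbb E[Y_j\otimes Y_k\mid W]=0$ for $j\ne k$. Multiplication is linear on the tensor product, so $\mathbb E[Y_jY_k\mid W]=0$ as well. Also $\omega_j^2\preceq\omega_j$ gives $\mathbb E[Y_j^2\mid W]\preceq(d-1)I$. Eq. (5) follows.

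Over quantum links, add a system $0$ of dimension $d$ and put $X=N^{-1}\sum_j(d\,\mathrm{SWAP}_{0j}-I)$. The map $\Phi(\cdot)=\operatorname{Tr}_{\rm free}[(I\otimes\omega)\,\cdot\,]$ is unital and completely positive, and $\Phi(X)=\Sigma^*-I$. The Kadison–Schwarz inequality gives $(\Sigma^*-I)^2\preceq\Phi(X^2)$. Given $W$, the mean of $\Phi$ is the normalized partial trace. It annihilates the cross terms of $X^2$ and leaves $(d^2-1)I/N$, which proves Eq. (5).

Finally, $(\sqrt{\Sigma'}-I)^2\preceq(\Sigma'-I)^2$. The state $\rho_i$ is determined by $q$, and $\Sigma'=\mathbb E[\Sigma^*\mid\lambda,q,J]$. Jensen's inequality therefore bounds the quantity in the statement by $\mathbb E\|(\Sigma^*-I)\sqrt{\rho_i}\|_2^2$. This is at most $\alpha^2$ by Eq. (5), since $(s,W)$ determines $\rho_i$. ∎

**Proposition 2:** *The seed is nearly independent of the unrevealed requirement:*
$$\mathrm{TV}\bigl(p(\lambda,q),\,p(\lambda)\pi(q)\bigr)\le\sqrt{e^{r^2d/N}-1}.$$

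**Proof:** Condition on $s$, on $q$, and on all other rows. The remaining $M=N+r$ slots hold $\Omega=\mathbb E_J\Omega_J$, where $\Omega_J$ has $\rho_1,\dots,\rho_r$ in the slots $J$ and $I/d$ elsewhere. For two placements, $d^M\operatorname{Tr}[\Omega_J\Omega_{J'}]\le d^{|J\cap J'|}$. For independent $J$ and $J'$,
$$\mathbb E\,d^{|J\cap J'|}=\sum_{T\subseteq J}(d-1)^{|T|}\Pr[T\subseteq J']\le(1+dr/M)^r.$$
By Cauchy–Schwarz,
$$\|\Omega-I/d^M\|_1^2\le d^M\operatorname{Tr}\Omega^2-1\le e^{r^2d/N}-1.$$
Replacing $\Omega$ by $I/d^M$ gives a law of $\lambda$ that does not depend on $q$. Each $p(\lambda\mid q)$ is within half the claimed distance of this law, and so is their average $p(\lambda)$. ∎

Let $e_i(j)=\|U_j\sqrt{\rho_i}\|_2^2$ be the probability that a real node holding $\rho_i$ selects slot $j$.

**Proposition 3:** *Independent slot selections reproduce the posterior of the row's slots:*
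$$\mathbb E\,\mathrm{TV}\bigl(p(J\mid\lambda,q),\,e_1\otimes\cdots\otimes e_r\bigr)\le2\sqrt r\,(\alpha+\beta).$$

**Proof:** We use the metric $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, which does not increase under marginalization. Fix $i$. Modify mock training by putting one more copy of $\rho_i$ into a uniformly random free slot $j$. By Eq. (3), this multiplies $\Pr[Z\mid W]$ by $d\operatorname{Tr}[\omega_j\rho_i]$. The modified law is therefore
$$p^+(\lambda,q,J,j)=p(\lambda,q,J)\,\|V'_j\sqrt{\rho_i}\|_2^2.\tag{6}$$
The reverse triangle inequality gives $h(p^+,p\cdot e_i)^2\le\mathbb E\|(V'-U)\sqrt{\rho_i}\|_2^2$. Moreover,
$$V'-U=(V'-V)+U(\sqrt\Sigma-\sqrt{\Sigma'})+U(\sqrt{\Sigma'}-I),$$
so Proposition 1 yields
$$h(p^+,p\cdot e_i)\le\alpha+2\beta.\tag{7}$$

Under $p^+$, the slots $J_i$ and $j$ hold the same state and are exchangeable. Dropping $j$ thus gives the same law $\tilde p$ as dropping $J_i$ and writing $j$ in its place.

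By the first description and Eq. (6), $\tilde p=p\,\|\sqrt{\Sigma'}\sqrt{\rho_i}\|_2^2$. Hence $h(\tilde p,p)\le\alpha$ by Proposition 1. By the second description and Eq. (7), $h(\tilde p,p_i)\le\alpha+2\beta$, where
$$p_i(\lambda,q,J)=p(\lambda,q,J_{-i})\,e_i(J_i)$$
and $J_{-i}$ omits the $i$-th slot. Thus $h(p,p_i)\le2(\alpha+\beta)$.

For fixed $(\lambda,q)$, regard $a=\sqrt{p(\cdot\mid\lambda,q)}$ as a unit vector in $(\mathbb R^K)^{\otimes r}$. Let $\Pi_i$ project the $i$-th factor onto $\sqrt{e_i}$. The vector $\sqrt{p_i(\cdot\mid\lambda,q)}$ lies in the range of $\Pi_i$, so $\mathbb E\|(I-\Pi_i)a\|^2\le4(\alpha+\beta)^2$. The projections commute, so $I-\prod_i\Pi_i\preceq\sum_i(I-\Pi_i)$. Consequently,
$$\mathbb E\bigl[1-\langle a,\sqrt{e_1}\otimes\cdots\otimes\sqrt{e_r}\rangle^2\bigr]\le4r(\alpha+\beta)^2.$$
The bound $\mathrm{TV}(\mu,\nu)^2\le1-\langle\sqrt\mu,\sqrt\nu\rangle^2$ and Jensen's inequality finish the proof. ∎

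**Theorem 1:** *If a $K$-node protocol over classical links meets a task with slack $\delta$, then a uniform shadow protocol meets it with slack $\delta+\eta$, where*
$$\eta=8r\sqrt{\frac{d\ln(2d)}K}.\tag{8}$$
*Over quantum links, the same holds with $\eta+3d\sqrt{r/K}$ in place of $\eta$.*

**Proof:** Put $x=r^2d\ln(2d)/K$. We may assume $x<1/64$, since otherwise $\eta\ge1$. Then $t\ge K/3r$.

Fix $\pi$. Given $W$, every slot in mock training holds a mixture of admissible states, and the slots $J$ hold the states of $q$. By Eq. (2), decoding $(Z,J)$ gives $\mathbb E_p[v-u(y)]\le\delta$.

When SHIM runs on real data drawn from $\pi$, the triple $(\lambda,q,J)$ has the law $p(\lambda)\pi(q)\prod_ie_i(J_i)$. By Propositions 2 and 3, its TV distance from $p$ over classical links is at most
$$\sqrt{e^{r^2d/N}-1}+2\sqrt r\,\alpha+2\sqrt r\,\beta\le(1.3+2.5+3.5)\sqrt x.$$
Over quantum links, the middle term is instead at most $3d\sqrt{r/K}$. This addition carries through the rest of the proof. SHIM thus has average slack at most $\delta+7.3\sqrt x$ under $\pi$.

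A uniform shadow protocol induces one POVM on $(\mathbb C^d)^{\otimes l}$ for each $l\le r$. These tuples of POVMs form a bounded set in a finite-dimensional space. The set is convex because the seed can select among protocols. The average slack is affine in the tuple and in $\pi$. By the minimax theorem [17], some tuple in the compact closure has slack at most $\delta+7.3\sqrt x$ on every requirement. A sufficiently close shadow protocol changes all mean scores by less than $0.7\sqrt x$. ∎

Eq. (8) involves neither the model size nor the amount of communication, and the original error $\delta$ is not amplified.

**Corollary 1:** *Let each node hold one labeled pure state with $C$ copies. Suppose that a protocol over classical links returns parameters within $\varepsilon^{\rm u}$ of retraining with probability $1-\delta$, for all data and all requests that leave at most $r$ nodes. Then a shadow protocol with $C$ copies and no training rounds does so with probability $1-\delta-\eta$, with $d$ given by Eq. (1).*

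**Proof:** Apply Theorem 1 to the second task of Section II-B. ∎

For single-qubit sensors, $d=2(C+1)$, so $O(r^2C\ln(2C)/\eta^2)$ nodes suffice.

**Corollary 2:** *Let $\mathcal A$ be a POVM on $AB$. Suppose that one measurement on $A_1,\dots,A_K,B_1,\dots,B_K$ has, for each pair $(i,j)$, a marginal equal to $\mathcal A$ on $A_iB_j$. Then local measurements with shared randomness and joint post-processing reproduce $\mathcal A$ on all product inputs within TV distance $O((\dim A+\dim B)/\sqrt K)$.*

**Proof:** Give each node the space $A\oplus B$, and admit the states supported on either summand. Route node $k$ to $A_k$ or $B_k$ according to its summand, and fill the unused inputs arbitrarily. This protocol reproduces $\mathcal A$ on every retained pair of types $(A,B)$. Apply Theorem 1 for quantum links with $r=2$. ∎

## V. Tightness of the Threshold

We evaluate Theorem 1 by proof rather than by experiment. In this section all states are admissible.

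### A. Construction

The protocol has two ingredients. A *probe* can answer many queries at once, but only if they are known before it is measured. A *seal* prevents the decoder from misreporting the group to which a node belonged. The first rests on a standard uncertainty principle [18]. The second uses the vectors of the hidden matching problem [19].

Let $v_1,\dots,v_{2m}\in\mathbb C^m$ be the columns of $I$ and of a Haar-random unitary $R$. For each $\varepsilon\in(0,1)$ there is $\gamma(\varepsilon)\in(0,1/2]$ such that, with probability tending to one as $m\to\infty$,
$$\sum_{x\in T}v_xv_x^\dagger\preceq(1+\varepsilon)I\quad\text{whenever }|T|\le\gamma(\varepsilon)m.\tag{9}$$

To see this, put $g=\lfloor\gamma m\rfloor$. The norm of the Gram matrix is at most one plus the norm of a $g\times g$ submatrix of $R$. The latter is at most twice the maximum of $|a^\dagger Rb|$ over $1/4$-nets of unit vectors on the two supports. In total there are at most $\bigl(\binom mg9^{2g}\bigr)^2$ pairs $(a,b)$. Each exceeds $\varepsilon/2$ with probability $(1-\varepsilon^2/4)^{m-1}$, so a union bound applies for small $\gamma$.

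From now on, fix $\gamma_0=\gamma(1/2)$, $\varepsilon=\gamma_0/64$, and $g=\lfloor\gamma(\varepsilon)m\rfloor$. Fix $R$ so that Eq. (9) holds for both $1/2$ and $\varepsilon$.

**Proposition 4:** *Let $x$ be uniform in $[2m]$ and let $b$ be a fair bit. A probe holds $v_x$ if $b=1$ and $I/m$ if $b=0$. If its POVM is independent of $(x,b)$, then every guess of $b$ from $x$ and the outcome is wrong with probability at least $\gamma_0/4$.*

**Proof:** Write the effects as $mw_k\sigma_k$, with states $\sigma_k$ and a probability vector $w$. The TV distance between the two outcome laws, averaged over $x$, is
$$\tfrac12\sum_kw_k\sum_x\bigl(v_x^\dagger\sigma_kv_x-1/m\bigr)_+.$$
If at most $\gamma_0m$ terms of the inner sum are positive, it is at most $3/2$ by Eq. (9). Otherwise it is at most $2-\gamma_0$, because $\sum_xv_xv_x^\dagger=2I$. The average distance is thus at most $1-\gamma_0/2$, which gives the claim. ∎

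**Proposition 5:** *For every $L$ there are $B=O(\ln2L)$, a list of $L$ orthonormal bases of $\mathbb C^B$, and a random unit vector $\xi$ with the following property. Each outcome of any POVM on $\xi$ has a "safe" basis such that, given this outcome, every vector of every other basis is orthogonal to $\xi$ with probability at least $1/8$.*

**Proof:** Let $B$ be a power of two. Multiply the Hadamard basis by $L$ independent random diagonal sign matrices. By Hoeffding's inequality, two vectors from different bases have overlap above $1/2$ with probability at most $2e^{-B/8}$. For a suitable $B=O(\ln2L)$, some choice has no such pair.

Let $\xi=(|i\rangle\pm|j\rangle)/\sqrt2$, with a uniform sign and uniform $i\ne j$. Then $\mathbb E\,\xi\xi^\dagger=I/B$. A basis vector $\phi$ has entries $\pm B^{-1/2}$, so
$$M_\phi:=\mathbb E\bigl[\xi\xi^\dagger\mathbf 1(\xi\perp\phi)\bigr]=\frac{I-\phi\phi^\dagger}{2(B-1)}.$$
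For $\phi,\phi'$ in different bases, $\phi\phi^\dagger+\phi'\phi'^\dagger\preceq\frac32I$, and hence $M_\phi+M_{\phi'}\succeq I/4B$. Given any outcome, the probabilities of $\xi\perp\phi$ and $\xi\perp\phi'$ therefore sum to at least $1/4$. At most one basis contains a vector with probability below $1/8$. Call it safe, or choose any basis if there is none. ∎

A node has the space $(\mathbb C^{2m}\oplus\mathbb C^m)\otimes\mathbb C^B$. The first factor holds a query or a probe, and the second holds a seal. On $K=Lg$ nodes, the protocol is as follows.

1. Assign $L$ colors uniformly at random, with $g$ nodes of each color. Each node measures its seal in the basis of its color.
2. Each node measures which summand it holds. A query node reads its value $x\in[2m]$.
3. Each probe node is told the set $T$ of values held by the query nodes of its color. It measures the effects $v_xv_x^\dagger/(1+\varepsilon)$ for $x\in T$, with a remaining outcome $\bot$. This is a POVM by Eq. (9).

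The output lists the colors and all outcomes. To unlearn, drop the entries of the deleted nodes. Then replace a probe outcome $x$ by $\bot$ unless a retained query node of the same color holds $x$.

The effect of a surviving outcome does not depend on the other queries. The result therefore has exactly the law of the learner $\mathcal A$ that performs the three steps on the retained nodes alone, drawing their colors without replacement from the same supply. This holds for every request.

### B. Lower Bounds

**Theorem 2:** *There is a constant $c>0$ with the following property. For all $r\ge2$ and $d\ge c^{-1}\ln r$, some learner has an exact unlearning protocol over classical links on $K\ge c\,r^2d/\ln r$ nodes, while every $K$-node shadow protocol differs from it by TV distance at least $c$ on some input with at most $r$ retained nodes.*

**Proof:** First let $r$ be large, and put $\kappa=\lfloor r/4\rfloor$ and $L=\kappa^2$. We claim that the distance is bounded below by a positive constant once $r$ and $m$ exceed suitable constants. Otherwise there is a sequence of shadow protocols with $r,m\to\infty$ and distance $o(1)$. We derive a contradiction.

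*The test.* Draw $x$ uniformly. Retain independent Poisson numbers of query nodes and probe nodes, each with mean $\kappa$, and give them independent uniform identities in $[K]$. All query nodes hold $x$. The probes are prepared as in Proposition 4 with independent bits, and all seals are independent copies of $\xi$.

An identity repeats with probability at most $2\kappa^2/K=2/g$, and more than $r$ nodes are drawn with probability $o(1)$. In these cases we still measure each draw independently and let the output be arbitrary.

Read a reported probe outcome as the guess $b=1$ if it equals $x$, and as $b=0$ otherwise. Consider four events:

- $X_0$: some reported seal vector is orthogonal to that node's seal.
- $X_1$: the query nodes have distinct reported colors.
- $X_2$: the probe nodes have distinct reported colors.
- $X_3$: some probe with a wrong guess shares its reported color with a query node.

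Let $f(a)=a-\ln(1+a)$, so that a Poisson variable of mean $a$ is at most one with probability $e^{-f(a)}$. In the exact protocol, the colors of the draws are independent and uniform. The expected number of same-color query–probe pairs is one. In such a pair, the guess is wrong with probability at most $\varepsilon+1/m$. Hence
$$\Pr[X_0]=o(1),\qquad\Pr[X_1],\Pr[X_2]=e^{-Lf(1/\kappa)}+o(1),\qquad\Pr[X_3]\le\varepsilon+o(1),\tag{10}$$
where $Lf(1/\kappa)\to1/2$. By assumption, Eq. (10) also holds for the shadow protocols, which we now analyze.

*Reported colors are safe.* Given $\lambda$, $x$, and a node's identity and type, averaging over its bit turns its POVM into a POVM on the seal. Proposition 5 assigns a safe color to each outcome. The other nodes' outcomes carry no further information about that seal. If any reported color is not safe, $X_0$ thus has conditional probability at least $1/8$. We may therefore replace reported colors by safe colors in $X_1,X_2,X_3$ at a cost of $o(1)$.

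*Safe colors are nearly uniform.* Given $(\lambda,x)$, the numbers of query and probe nodes with safe color $\ell$ are independent Poisson variables. Call their means $a_\ell$ and $a'_\ell$. Each family sums to $\kappa$. The function $f$ is convex with $f''\ge1/4$ on $[0,1]$, so
$$\Delta:=\sum_\ell f(a_\ell)-Lf(1/\kappa)\ge\tfrac18\sum_\ell(1/\kappa-a_\ell)_+^2.$$
Eq. (10) for $X_1$ gives $\mathbb Ee^{-\Delta}\to1$, and thus $\Delta\to0$ in probability. By Cauchy–Schwarz, $L^{-1}\sum_\ell(1-\kappa a_\ell)_+\le\min\{1,\sqrt{8\Delta}\}$. The numbers $\kappa a_\ell$ average to one, and the same reasoning applies to $X_2$. Therefore
$$\mathbb E\,\frac1L\sum_\ell\bigl(|\kappa a_\ell-1|+|\kappa a'_\ell-1|\bigr)=o(1).\tag{11}$$

*Wrong guesses meet queries.* Given $\lambda$, $x$, the identities, and all outcomes, the probe bits are independent. Mark each probe independently, with probability equal to the smaller posterior probability of its bit. Whatever the decoder guesses, $X_3$ is at least as likely as the event that a marked probe shares a color with a query node.

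Given $(\lambda,x)$, the marked probes of color $\ell$ are Poisson with some mean $w_\ell\le a'_\ell$. Proposition 4 gives $\mathbb E\sum_\ell w_\ell\ge\kappa\gamma_0/4$. Put $\bar a_\ell=\min\{\kappa a_\ell,1\}$ and $\bar w_\ell=\min\{\kappa w_\ell,1\}$. Then
$$\bar a_\ell\bar w_\ell\ge\kappa w_\ell-(\kappa a'_\ell-1)_+-(1-\kappa a_\ell)_+.$$
By Eq. (11), the variable $Y=L^{-1}\sum_\ell\bar a_\ell\bar w_\ell\in[0,1]$ has mean at least $\gamma_0/4-o(1)$.

Independently over $\ell$, color $\ell$ contains both a query node and a marked probe with probability
$$(1-e^{-a_\ell})(1-e^{-w_\ell})\ge\bar a_\ell\bar w_\ell/4L.$$
It follows that
$$\Pr[X_3]\ge\mathbb E[1-e^{-Y/4}]-o(1)\ge\mathbb EY/8-o(1)\ge2\varepsilon-o(1).$$
This contradicts Eq. (10) and proves the claim.

For bounded $r$, take $L=1$ and retain one query node and one probe. The learner guesses wrongly with probability at most $\varepsilon+1/m$. By Proposition 4, a shadow protocol does so with probability at least $16\varepsilon$.

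In both cases $B=O(\ln r)$. Choose $m=\lfloor d/3B\rfloor$, and let a node found in the unused dimensions report that it is idle. Then $K=Lg=\Omega(r^2d/\ln r)$. ∎

Theorems 1 and 2 solve (P) up to logarithms. For $\eta<c$ and $d\ge c^{-1}\ln r$,
$$\frac{c\,r^2d}{\ln r}\le K^\star(r,d,\eta)\le\left\lceil\frac{64\,r^2d\ln(2d)}{\eta^2}\right\rceil.$$

Below the threshold, the gap can be exponential against shadows that measure copies separately, as SHADE does. We obtain this from a second-moment argument of the kind used in [21].

**Proposition 6:** *Let $n\ge8$ be a multiple of four and let $K=2^{n/4-1}$. There is an exact unlearning protocol over classical links on $K$ nodes, each holding $O(n^2)$ classical bits or one copy of an $n$-qubit state, with the following property. A shadow protocol that applies predetermined single-copy POVMs to $S$ copies needs $S\ge K/2$ to match it within TV distance $1/10$ on two retained nodes.*

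**Proof:** Let $m=2^n$ and take $m+1$ mutually unbiased bases, each indexed by $\mathbb F_2^n$. A query $x$ names the $K$ vectors of one basis that are indexed by an affine subspace of size $K$. All queries together name at most $K^2=\sqrt m/4$ vectors, with pairwise overlaps at most $m^{-1/2}$. Their Gram matrix has norm at most $5/4$. Each probe can thus measure the effects $\frac45vv^\dagger$ for all named $v$, and unlearning proceeds as before.

The outcome lies in $x$ with probability $4/5$ on the uniform mixture of the vectors in $x$. On $I/m$ it does so with probability at most $K/m$. A matching shadow protocol must therefore distinguish these two states with advantage at least $1/2$.

For a unit vector $e$, the numbers $m|e^\dagger v|^2$ have mean one in every basis. Their overall variance is at most one, since the bases form a 2-design [20]. Two distinct points of a random affine subspace are a uniform distinct pair, so the average over a random query has variance at most $1/K$.

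After refining each POVM to rank one, the mean $\chi^2$-divergence from the outcome law on $I/m$ is thus at most $1/K$ per copy. The mean relative entropy for $S$ copies is at most $S/K$. Pinsker's inequality gives $1/2\le\sqrt{S/2K}$. ∎

## VI. Conclusion

A federation over classical links that must be able to unlearn down to any $r$ nodes gains almost nothing from interaction on those requests once its size exceeds $r^2d$ by a logarithmic factor. Somewhat below $r^2d$, exact unlearning can still accomplish what no shadow protocol can.

The reduction concerns requests that delete most nodes, and $d$ is exponential in the number of qubits at a node. Theorem 2 shows that no general reduction avoids these two restrictions. SHIM is not computationally efficient, and its measurement may act jointly on the copies at a node. It remains open whether the reduction can preserve single-copy measurements, and whether quantum links really raise the threshold to order $d^2$.
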